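# The width cost of margin maximization: a case study in sparse parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Morwani et al. (2023) proved that margin maximization determines the features of a network with activation $x^k$ on the $k$-sparse parity task: every neuron reads the relevant bits through a sign vector. Their theorem assumes $2^{k-1}$ neurons and the $L_{2,k+1}$ norm, although $k+1$ neurons can classify the data. We show how far these assumptions can be relaxed.

The width cannot be lowered by one neuron. A network made of sign vectors misclassifies some input unless it uses all $2^{k-1}$ of them. For arbitrary neurons, the best margin at width $m$ is $((2+o(1))\ln m)^{k/2}$ whenever $m$ is superpolynomial and subexponential in $k$. Approaching the maximum margin therefore requires exponential width. However, $1.93^k$ neurons reach it up to an exponentially small relative error. As a consequence, for large $k$ the characterization of the features fails for every $L_{2,b}$ norm with $b\le k$, including ordinary weight decay.

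## 1 Introduction

Weakly regularized homogeneous networks approach the maximum margin at the global minimum of their loss (Wei et al., 2019). Morwani et al. (2023) used this fact to explain the features that emerge on algebraic tasks. Their method finds the best individual neurons, and then combines enough of them to put every data point on the margin. The second step needs a wide network and a norm that does not charge for spreading weight over many neurons.

**The parity theorem of Morwani et al.** These requirements are strongest for the parity of $k$ bits. With activation $x^k$, width at least $2^{k-1}$ and the $L_{2,k+1}$ norm, their Theorem 8 shows that every neuron of a maximum margin network is a *sign neuron*. Its input weights have equal magnitude on the relevant bits and vanish elsewhere. Parity can be classified with linearly many neurons, so one might expect the exponential width to be an artifact of the proof. Do the same features, or a comparable margin, survive in narrower networks or under other norms?

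**Our Contributions.**

- We prove that $2^{k-1}$ is the exact threshold for these features. Below it, sign neurons cannot achieve any positive margin.
- We determine the tradeoff between margin and width for arbitrary neurons. The leading constant is sharp at all widths between polynomial and exponential.
- We construct networks of nearly maximum margin with exponentially fewer than $2^{k-1}$ neurons, and deduce that the exponent in the norm cannot be lowered either.

**Informal Theorem** (Sparse parity). *Consider one-hidden-layer networks of width $m$ with activation $x^k$.*

- *If $m<2^{k-1}$, no network of sign neurons classifies every input correctly.*
- *If $k^{\omega(1)}\le m\le 2^{o(k)}$, the best $L_{2,k+1}$ margin is $((2+o(1))\ln m)^{k/2}$.*
- *For large $k$, the width needed for $99\%$ of the maximum margin lies between $1.07^k$ and $1.93^k$.*

The closest earlier lower bounds concern multiplication of real numbers. Writing $x_1\cdots x_k$ as a combination of $k$th powers takes exactly $2^{k-1}$ terms (Fischer, 1994; Ranestad and Schreyer, 2011), and Lin et al. (2017) prove a related bound for smooth activations. Those arguments compare Taylor coefficients. They do not apply to classification on the Boolean cube, where $k+1$ powers suffice. Appendix A discusses further work and credits the tools we use.

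**Paper organization:** Section 2 fixes the model, and Section 3 states three lemmas. Sections 4, 5 and 6 treat the exact threshold, the tradeoff, and nearly maximum margin. Section 7 lists what remains open. Deferred proofs are in the Appendix.

## 2 Preliminaries

Let $n\ge k\ge2$. The inputs are all $x\in\{\pm1\}^n$, with label $\chi(x)=x_1\cdots x_k$. We write $x_T=\prod_{j\in T}x_j$, and $[t^k]F$ for the coefficient of $t^k$ in $F$. All bounds are uniform in $n$, and all constructions use only the first $k$ coordinates.

The network of Morwani et al. is $f(x)=\sum_{i=1}^m\langle v_i,x\rangle^kw_i$, with $v_i\in\mathbb R^n$ and $w_i\in\mathbb R^2$. Its $L_{2,b}$ norm is $(\sum_i\|(v_i,w_i)\|_2^b)^{1/b}$. The difference of the two logits has the form
$$g(x)=\sum_{i=1}^m c_i\langle u_i,x\rangle^k,\qquad \|u_i\|_2=1,$$
and the margin is $\operatorname{mar}(g)=\min_x\chi(x)g(x)$. By AM–GM,
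$$|c_i|\le C_k\|(v_i,w_i)\|_2^{k+1},\qquad C_k=\sqrt{2k^k/(k+1)^{k+1}},$$
and every term $c_i\langle u_i,x\rangle^k$ can be realized with equality. So when $\operatorname{mar}(g)>0$, the best normalized $L_{2,b}$ margin of a network with these terms is
$$C_k\operatorname{mar}(g)/\|c\|_p,\qquad p=b/(k+1).\tag{1}$$

We drop the factor $C_k=\Theta(k^{-1/2})$, which does not affect the informal theorem, and we discard terms with $c_i=0$. We call $\|c\|_1$ the *mass* of the network. The best $L_{2,k+1}$ margin at width $m$ is then
$$\Gamma(m)=\max\{\operatorname{mar}(g): g\text{ has at most }m\text{ terms and mass at most }1\}.$$

For a unit vector $u$ and uniform $x$,
$$\big|\mathbb E\,\chi(x)\langle u,x\rangle^k\big|=k!\,|u_1\cdots u_k|\le\Gamma^*:=k!/k^{k/2}.$$
Equality holds only for the sign neurons, which are the multiples of
$$\psi_\sigma(x)=\chi(\sigma)\big(\langle\sigma,x\rangle/\sqrt k\big)^k,\qquad \sigma\in\{\pm1\}^k.$$
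Since $\psi_\sigma=\psi_{-\sigma}$, there are $2^{k-1}$ of these functions. Their average is $\Gamma^*\chi$, and we call it the *polarization network*. This recovers the theorem of Morwani et al.: $\Gamma(m)=\Gamma^*$ for $m\ge2^{k-1}$, and only *sign networks*, those made of sign neurons, attain $\Gamma^*$.

We also have $\Gamma(k+1)>0$. To see this, put $s=x_2+\dots+x_k$. The form
$$x_1\prod_{\rho\in\{2-k,\,4-k,\dots,\,k-2\}}(s-\rho x_1)$$
has the sign of $\chi$ on the cube. It is a form of degree $k$ in two variables, so it is a combination of $k+1$ powers of linear forms.

## 3 Theoretical Approach

### 3.1 Sign networks as Fourier multipliers

Define $K(w)=[t^k]\sinh^{k-w}t\,\cosh^wt$ for $0\le w\le k$. Then $K(0)=1$, and $K(w)=0$ for odd $w$. Expanding $e^{t\langle\sigma,x\rangle}=\prod_j(\cosh t+\sigma_jx_j\sinh t)$ gives
$$\chi(x)\psi_\sigma(x)=\Gamma^*\sum_{T\subseteq[k]}K(|T|)\,\sigma_Tx_T.\tag{2}$$
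So the map from the coefficients of a sign network to its margins multiplies Fourier coefficients by $\Gamma^*K$. The first lemma shows that dividing by $K$ is an averaging operation.

**Lemma 1.** *There is a random variable $\beta\in[0,1]$ such that $\mathbb E\beta^w=1/K(w)$ for every even $w$ with $0\le w\le k$.*

Deleting neurons from the polarization network leaves unwanted terms in (2). The next lemma shows that many of these can be cancelled very cheaply by neurons of smaller support. Let
$$\varphi(\tau)=-\tfrac12\big[(1-\tau)\ln(1-\tau)+\tau\ln(1+2\tau)\big].$$

**Lemma 2.** *Let $T\subseteq[k]$ have size $w\le k/2$. On the cube, $\Gamma^*K(w)\,x_{[k]\setminus T}$ is computed by a network of width at most $2^{k-w}$ and mass at most $e^{-k\varphi(w/k)}$.*

### 3.2 Networks from products of forms

For a homogeneous polynomial $P$ of degree $N$, let $\|P\|_*$ be the minimum of $\sum_i|c_i|$ over all polynomial identities $P=\sum_ic_i\langle u_i,x\rangle^N$ with unit vectors $u_i$. The following standard facts let us bound mass and width separately.

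**Lemma 3.**

1. *For homogeneous $P$ and $Q$, we have $\|PQ\|_*\le\|P\|_*\|Q\|_*$.*
2. *Suppose $P$ has degree $k$ and depends only on an orthogonal projection of $x$ that takes at most $M$ values on the cube. Then on the cube, $P$ is computed by a network of width at most $M$ and mass at most $\|P\|_*$.*

The three lemmas are proved in Appendix B.

## 4 The exact threshold

**Theorem 4.** *Let $g=\sum_{\pm\sigma}c_\sigma\psi_\sigma$ be a sign network, with one real coefficient for each pair $\pm\sigma$. Then*
$$c_\sigma\ge 2^{1-k}\operatorname{mar}(g)/\Gamma^*\qquad\text{for every }\sigma.$$
*In particular:*

1. *A sign network with positive margin uses all $2^{k-1}$ sign neurons.*
2. *$\Gamma(m)=\Gamma^*$ if and only if $m\ge2^{k-1}$. After parallel neurons are merged, the polarization network is the only network of unit mass attaining $\Gamma^*$.*

*Proof.* Put $\mu(\sigma)=2^{k-1}c_\sigma$ and $h=\chi g$. Both are even functions on $\{\pm1\}^k$, so their Fourier coefficients vanish on sets of odd size. Since $g=\mathbb E_\sigma\mu(\sigma)\psi_\sigma$, identity (2) gives $\hat h(T)=\Gamma^*K(|T|)\hat\mu(T)$.

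Fix $\sigma$ and draw $\beta$ from Lemma 1. Obtain $x$ from $\sigma$ by flipping each bit independently with probability $(1-\beta)/2$. Then $\mathbb Ex_T=\sigma_T/K(|T|)$ for sets $T$ of even size. Hence
$$\Gamma^*\mu(\sigma)=\mathbb E\,h(x)\ge\operatorname{mar}(g).$$
This proves the inequality and part 1.

A network of unit mass attaining $\Gamma^*$ is a sign network. Each of its $2^{k-1}$ merged coefficients is at least $2^{1-k}$, so all of them equal $2^{1-k}$. ∎

Thus at every width from $k+1$ to $2^{k-1}-1$, the maximum margin networks classify correctly and contain a neuron that is not a sign neuron.

## 5 The margin at smaller widths

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, whenever $Ck\le m\le e^{ck}$,*
$$\big((2-\varepsilon)\ln(m/k)\big)^{k/2}\ \le\ \Gamma(m)\ \le\ \big(2\ln(2m)\big)^{k/2}.$$
*The upper bound holds for all $m\ge1$.*

*Proof outline.* Some input has correlation at most $\sqrt{2\ln(2m)}$ with all $m$ unit weight vectors, which gives the upper bound.

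To match it, we take a covering code, so that every input has nearly this correlation with some codeword. For each codeword we build a form that has the correct sign on the inputs it covers and vanishes on all others. Almost every factor of the form gains from the large correlation. Lemma 3 converts these forms into neurons. The full proof is in Appendix C.

Theorem 5 gives $\Gamma(m)^{2/k}=(2+o(1))\ln m$ when $\ln k\ll\ln m\ll k$. By monotonicity in $m$, it also gives $\Gamma(m)^{2/k}=\Theta_\delta(\ln m)$ for large $k$ throughout the range $k^{1+\delta}\le m\le2^k$.

For comparison, $(\Gamma^*)^{2/k}\ge k/e^2$. Polynomial width therefore loses a factor of at least $k^{(1/2-o(1))k}$ in margin. Even a margin of $e^{-o(k)}\Gamma^*$ requires
$$m\ge \exp\big((1/(2e^2)-o(1))k\big),$$
which exceeds $1.07^k$ for large $k$.

## 6 Nearly maximum margin and other norms

By Theorem 4, a sign network with positive margin cannot omit any direction. An exponentially small mass of other neurons allows it to omit almost all of them.

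**Theorem 6.** *For all large $k$, there is a network of unit mass and width at most $1.93^k$ that computes $\gamma\chi$ exactly on the cube, where*
$$\gamma\ge(1-e^{-k/200})\,\Gamma^*.$$

*Proof outline.* Keep only the sign vectors that satisfy the parity checks of a linear code. By (2), the resulting error has one term for each nonzero codeword. We choose the code so that Lemma 2 cancels all of these terms with little mass and few neurons.

When $b<k+1$, the norm penalizes spreading weight over many neurons. The saving in width then outweighs the extra mass.

**Corollary 7.** *Fix $\delta>0$ and let $k$ be large. For every $1\le b\le k+1-\delta$ and every $m\ge k+1$, no width-$m$ network of maximum $L_{2,b}$ margin is a sign network. For $b=2$ and $m\ge2^{k-1}$, every sign network falls short of the optimum by a factor $2^{\Omega(k^2)}$.*

Both proofs are in Appendix D.

The threshold $b=k+1$ is sharp. For $b\ge k+1$ and $m=2^{k-1}$, Hölder's inequality $\|c\|_1\le m^{1-1/p}\|c\|_p$ is an equality for the polarization network. By (1), that network remains optimal.

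## 7 Discussion

Neither the width nor the norm exponent in the parity theorem of Morwani et al. can be lowered. In particular, the theorem does not extend to ordinary weight decay for large $k$. These conclusions concern global optima, and we make no claim about which solutions gradient descent reaches.

Two quantitative gaps remain. We have not determined the exponential rate of the width needed for nearly maximum margin, only that it lies between $1.07$ and $1.93$. At a fixed polynomial width $m=k^A$ with $A>1$, Theorem 5 places $\Gamma(m)^{2/k}/\ln k$ asymptotically between $2(A-1)$ and $2A$.

# Appendix

**Appendix Organization:** Appendix A covers related work. Appendix B proves the lemmas of Section 3, Appendix C proves Theorem 5, and Appendix D proves the results of Section 6.

## A Further Related Work

**Width and norm.** Constructions of exponential width also appear in later work on group operations with many inputs (Li et al., 2024; Marchetti et al., 2026). Edelman et al. (2023) study width as a resource for optimization on sparse parity. For ReLU networks, Ardeshir et al. (2023) show that fitting parity along one direction costs more norm than averaging over many directions. Theorem 5 quantifies a similar effect for the activation $x^k$. Dai and Lim (2022) compare the number of terms with the total mass in bilinear algorithms.

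**Tools.** Lemma 3 combines Carathéodory's argument with the dual form of Banach's theorem, for which see Friedland and Lim (2018). The passage from a real-rooted polynomial to a moment sequence in Lemma 1 is classical (Hirschman and Widder, 1955). The comparison in Lemma 2 is the even-moment case of an inequality of Latała and Oleszkiewicz (1995), and we include a proof. Aaronson and Hance (2014) thin out a related average over sign vectors, using small-bias sets, to approximate permanents. Both of our codes come from standard random constructions.

## B Proofs for the Theoretical Approach

### B.1 Proof of Lemma 1

Let $d=\lfloor(k-1)/2\rfloor$ and $\alpha_i=[t^k]\sinh^{k-2i}t$. Then $\alpha_0=1$ and $\alpha_i>0$ for $i\le d$. If $k$ is even, $\alpha_{k/2}=0$. Using $\cosh^2=1+\sinh^2$, we obtain for integers $0\le l\le k/2$ that
$$K(2l)=Q(l),\qquad Q(l):=\sum_{i=0}^d\alpha_i\binom li.$$
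The polynomial $Q$ has degree $d$, and $Q(0)=1$. We will show that all its roots are real and negative.

**Step 1: an auxiliary polynomial.** For $k\ge1$, define
$$P_k(y)=\frac{\partial^k}{\partial t^k}\Big|_{t=0}\frac1{1-y\sin t}=k!\sum_{i=0}^d(-1)^i\alpha_iy^{k-2i}.$$
We claim that $P_k$ has at least $d$ distinct roots in $(0,1)$. This is trivial for $P_1=y$ and $P_2=2y^2$.

Write $D=y\,\frac{d}{dy}$. The identity $(\sin^\rho t)''=\rho(\rho-1)\sin^{\rho-2}t-\rho^2\sin^\rho t$ gives
$$P_{k+2}=D(D-1)(y^2P_k)-D^2P_k=-D\Big[\sqrt{1-y^2}\;D\big(\sqrt{1-y^2}\,P_k\big)\Big].$$

Suppose $P_k$ has $d$ distinct roots in $(0,1)$. The function $\sqrt{1-y^2}\,P_k$ also vanishes at $0$ and $1$. By Rolle's theorem, the expression in square brackets has $d+1$ distinct roots in $(0,1)$. That expression vanishes at $0$ too, so a second application gives $d+1$ distinct roots of $P_{k+2}$ in $(0,1)$. The claim follows by induction.

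**Step 2: the roots of $Q$.** Since $\binom{-j-1}{i}=(-1)^i\binom{j+i}{i}$, for $0\le z<1$ we have
$$\sum_{j\ge0}Q(-j-1)z^j=\sum_{i=0}^d\frac{(-1)^i\alpha_i}{(1-z)^{i+1}}=\frac{P_k(\sqrt{1-z})}{k!\,(1-z)^{k/2+1}}.$$
By Step 1, this series has $d$ distinct roots in $(0,1)$.

Descartes' rule for power series states that the number of positive roots inside the radius of convergence is at most the number of sign changes of the coefficients (Pólya and Szegő, 1976). So $Q(-1),Q(-2),\dots$ changes sign at least $d$ times. Therefore
$$Q(l)=\prod_{i=1}^d(1+l/r_i)\qquad\text{with all }r_i>0.$$

**Step 3: the random variable.** Take independent $U_i$ uniform on $[0,1]$, and put $\beta=\prod_iU_i^{1/(2r_i)}$. Then
$$\mathbb E\beta^{2l}=\prod_i(1+l/r_i)^{-1}=1/K(2l).\qquad∎$$

### B.2 Proof of Lemma 2

For odd $w$ the function is zero, so let $w$ be even. Put $I=[k]\setminus T$ and $\operatorname{shc}t=(\sinh t)/t$. The expansion used for (2) gives, on the cube,
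$$\mathbb E_{\sigma\in\{\pm1\}^I}\;\sigma_I\Big(\frac{\sum_{j\in I}\sigma_jx_j}{\sqrt{k-w}}\Big)^k=\frac{k!\,[t^w]\operatorname{shc}^{k-w}t}{(k-w)^{k/2}}\;x_I.$$
The left side has unit mass and $2^{k-w}$ terms. Rescaling it computes the required function with mass
$$\Big(1-\frac wk\Big)^{k/2}\frac{K(w)}{[t^w]\operatorname{shc}^{k-w}t}.\tag{3}$$

Since $\sinh t\cosh t=t\operatorname{shc}(2t)$,
$$K(w)=[t^w]\operatorname{shc}^{k-2w}(t)\operatorname{shc}^w(2t).$$
This product has $k-w$ factors, whose squared scales sum to $k+2w$. We claim that equalizing the squared scales cannot decrease any coefficient. Given two scales $\lambda,\lambda'>0$, put $A=\lambda^2+\lambda'^2$ and $B=2\lambda\lambda'$. Then
$$[t^{2l}]\operatorname{shc}(\lambda t)\operatorname{shc}(\lambda't)=\frac{(A+B)^{l+1}-(A-B)^{l+1}}{B\,(2l+2)!}.$$
For fixed $A$, the right side is nondecreasing in $B$. Moving $\lambda^2$ and $\lambda'^2$ toward each other increases $B$, and all other factors have nonnegative coefficients. Finitely many such moves make all scales equal, which proves the claim. Hence
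$$K(w)\le\Big(\frac{k+2w}{k-w}\Big)^{w/2}[t^w]\operatorname{shc}^{k-w}t.$$
Substituting into (3) gives the bound $e^{-k\varphi(w/k)}$. ∎

### B.3 Proof of Lemma 3

Banach's theorem (1938) states that a symmetric $N$-linear form $F$ on a Euclidean space satisfies
$$\max_{\|u_1\|=\dots=\|u_N\|=1}|F(u_1,\dots,u_N)|=\max_{\|u\|=1}|F(u,\dots,u)|.$$
Given a linear functional $\Lambda$ on forms of degree $N$, apply this to $F(u_1,\dots,u_N)=\Lambda(\prod_i\langle u_i,x\rangle)$. The right side is the dual norm of $\Lambda$. So every product of unit linear forms has $\|\cdot\|_*\le1$. Multiplying optimal representations of $P$ and $Q$ proves part 1.

For part 2, take an optimal representation of $P$ and apply the projection to each $u_i$. This preserves $P$, and renormalizing the vectors does not increase the mass. On the cube, the terms now lie in a space of dimension at most $M$.

If more than $M$ coefficients are nonzero, the corresponding terms are linearly dependent. Move the coefficients along a dependence, in a direction that does not increase the mass, until one of them vanishes. Repeat until at most $M$ remain. ∎

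## C Proofs for the margin at smaller widths (Theorem 5)

### C.1 The upper bound

For uniform $x\in\{\pm1\}^n$, Hoeffding's inequ gives $\Pr(|\langle u_i,x\rangle|>Y)\le2e^{-Y^2/2}$. If $Y>\sqrt{2\ln(2m)}$, some input therefore satisfies $|\langle u_i,x\rangle|\le Y$ for all $i$. At that input, $|g(x)|\le Y^k\|c\|_1$. Now let $Y$ decrease to $\sqrt{2\ln(2m)}$.

### C.2 The construction

Let $L=\ln(m/k)$ and $\eta=\varepsilon/8$. By the choice of $C$ and $c$, we may assume that $L$ is large and $L/k$ is small in terms of $\eta$.

Split $[k]$ into blocks $A,J,R$ of sizes $a,j,r$, where
$$a\in[\eta L,\eta L+2),\quad a\equiv k \pmod 2,\qquad j\in[L/\eta,L/\eta+2),\quad j\text{ even}.$$
Then $r=k-a-j$ is positive and even, and $a\le j$.

Choose an even integer $y_0\in(0,j]$ such that $Y=y_0/\sqrt j$ satisfies
$$(2-7\eta)L\le Y^2\le(2-6\eta)L.$$
This is possible because consecutive candidates for $Y^2$ differ by at most $4$.

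Block $J$ will supply the large correlation. Block $A$ will make a polynomial homogeneous at low cost. Block $R$ contains the remaining bits.

**Step 1: a covering code.** For uniform $\sigma\in\{\pm1\}^J$, put $y=\sum_{i\in J}\sigma_ix_i$ and $t=y_0/j$. The standard entropy bound for binomial coefficients gives, for every $x$,
$$\Pr(y=y_0)\ge \frac{e^{-jI(t)}}{j+1},\qquad I(t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}\le\frac{t^2}2+\frac{t^4}4.$$
Draw $\lceil j/\Pr(y=y_0)\rceil$ independent vectors $\sigma$. Each of the $2^j$ assignments to block $J$ is missed with probability at most $e^{-j}$. So there is a set $\Sigma$ such that every $x$ has $y=y_0$ for some $\sigma\in\Sigma$, and
$$\ln|\Sigma|\le\frac{Y^2}2+\frac{Y^4}{4j}+O(\ln j)\le(1-2\eta)L+O_\eta(\ln L).\tag{4}$$
In Steps 2–4, fix $\sigma\in\Sigma$.

**Step 2: the parity of $R$.** Let $s=\sum_{i\in R}x_i$, and define the form of degree $r$
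$$F_\sigma=\prod_{\substack{0<\rho<r\\ \rho\text{ odd}}}\Big(\frac{y^2}{y_0^2}-\frac{s^2}{\rho^2}\Big).$$
On the cube, $s$ is even and $|s|\le r$. We have
$$\prod_{\rho>0\text{ odd}}(1-s^2/\rho^2)=\cos(\pi s/2)=(-1)^{r/2}x_R,$$
and the factors with $\rho>r$ lie in $(0,1]$. Consequently,
$$(-1)^{r/2}x_RF_\sigma(x)\ge1\qquad\text{whenever }|y|=y_0.\tag{5}$$
By Lemma 3 and the product formula for $\cosh$,
$$\|F_\sigma\|_*\le\prod_{\substack{0<\rho<r\\ \rho\text{ odd}}}\Big(\frac1{Y^2}+\frac r{\rho^2}\Big)\le Y^{-r}\cosh\big(\pi Y\sqrt r/2\big).\tag{6}$$

**Step 3: the parity of $A$, in any admissible degree.** For $N\ge a$ with $N\equiv a\pmod2$, define
$$X_N=\frac1{\nu_N}\,\mathbb E_{\xi\in\{\pm1\}^A}\,\xi_A\Big(\sum_{i\in A}\xi_ix_i\Big)^N,\qquad \nu_N=N!\,[t^N]\sinh^at.$$
This form has degree $N$ and equals $x_A$ on the cube.

Let $V_1,\dots,V_a$ be independent and uniform on $[-1,1]$. Restricting to the event that all $V_i\ge1/2$ gives
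$$\nu_N=\frac{N!}{(N-a)!}\,\mathbb E\Big(\sum_iV_i\Big)^{N-a}\ge a!\,4^{-a}(a/2)^{N-a}\ge(a/11)^N.$$
Hence $\|X_N\|_*\le\kappa^N$, where $\kappa=11/\sqrt a$.

**Step 4: selecting the inputs with $|y|=y_0$.** Let
$$q(y)=y\prod_{\substack{|z|\le j,\ z\text{ even}\\ z\ne\pm y_0}}(y-z)=\sum_{i\text{ even}}q_iy^i.$$
This even polynomial has degree $j$, and it vanishes at every possible value of $y$ except $\pm y_0$. With $h=(j+y_0)/2$,
$$|q(y_0)|=2^{j-1}h!\,(j-h)!\ge j!/2.$$

The form
$$H_\sigma=\frac1{q(y_0)}\sum_{i\text{ even}}q_i\,y^iX_{a+j-i}$$
has degree $a+j$ and equals $x_A\mathbf 1\{|y|=y_0\}$ on the cube. All roots of $q$ have absolute value at most $j$, and $a\le j$. So Lemma 3 gives
$$\|H_\sigma\|_*\le\frac{2\kappa^a(\sqrt j+j\kappa)^j}{j!}\le2\Big(\frac{11}{\sqrt a}\Big)^a\Big(\frac{12e}{\sqrt a}\Big)^j\le\Big(\frac{33}{\sqrt a}\Big)^{a+j}.\tag{7}$$

**Step 5: assembling the network.** Since $j$ and $y_0$ are even, $x_J$ takes the single value $\sigma_J(-1)^{(j-y_0)/2}$ on the set $|y|=y_0$. By (5), there is therefore a sign $e_\sigma$ such that
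$$\chi(x)\,e_\sigma H_\sigma(x)F_\sigma(x)\ge\mathbf 1\{|y|=y_0\}$$
on the whole cube. The covering property shows that $G=\sum_{\sigma\in\Sigma}e_\sigma H_\sigma F_\sigma$ has margin at least $1$.

Each summand has degree $k$. It depends only on $y$, $s$ and the coordinates in $A$, which together take at most $2^a(j+1)(r+1)$ values. By Lemma 3 and (4), $G$ is computed by a network of width at most
$$|\Sigma|\,2^a(j+1)k\le k\exp\big((1-2\eta+\eta\ln2)L+O_\eta(\ln L)\big)\le m.$$
By (6) and (7), its mass is at most
$$|\Sigma|\,Y^{-k}\Big(\frac{33Y}{\sqrt a}\Big)^{a+j}e^{\pi Y\sqrt k/2}\le Y^{-k}\exp\big(O_\eta(L+\sqrt{kL})\big).$$
Dividing by the mass, we conclude that
$$\Gamma(m)^{2/k}\ge(2-7\eta)L\,\exp\big(-O_\eta(\sqrt{L/k})\big)\ge(2-\varepsilon)L.\qquad∎$$

## D Proofs for nearly maximum margin and other norms

### D.1 Proof of Theorem 6

**The code.** Identify subsets of $[k]$ with vectors over $\mathbb F_2$. Take a uniformly random linear map from $\mathbb F_2^{\lfloor k/17\rfloor}$ to the subsets of the first $\lfloor k/2\rfloor$ coordinates.

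The image of each nonzero vector is uniform. By the Chernoff bound, its size lies outside $[0.15k,0.35k]$ with probability at most
$$\exp\Big(-\tfrac k2\big(0.3\ln0.6+0.7\ln1.4-o(1)\big)\Big)\le e^{-0.041k}.$$
There are at most $2^{k/17}\le e^{0.0408k}$ vectors. So for large $k$ there is a linear code $\mathcal C$ of dimension $\lfloor k/17\rfloor$ whose nonzero words all have size in $[0.15k,0.35k]$.

**The network.** Let $\mathcal D=\{\sigma:\sigma_T=1\text{ for all }T\in\mathcal C\}$, so that $|\mathcal D|=2^k/|\mathcal C|$. Averaging (2) over $\mathcal D$ gives
$$\frac1{|\mathcal D|}\sum_{\sigma\in\mathcal D}\psi_\sigma(x)=\Gamma^*\chi(x)+\sum_{T\in\mathcal C\setminus\{\emptyset\}}\Gamma^*K(|T|)\,x_{[k]\setminus T}.$$
For each nonzero codeword $T$, subtract the network of Lemma 2. The result computes $\Gamma^*\chi$ exactly.

**Mass and width.** The function $\varphi$ is concave on $[0,1/2]$, with $\varphi(0.15)>0.049$ and $\varphi(0.35)>0.047$. The total mass is therefore at most
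$$1+e^{(0.0408-0.047)k}\le1+e^{-k/200}.$$
The width is at most
$$2^{k-\lfloor k/17\rfloor}+2^{k/17}\,2^{0.85k}=O(2^{16k/17}),$$
and $2^{16/17}<1.921$. Normalizing the mass completes the proof. ∎

### D.2 Proof of Corollary 7

If $k+1\le m<2^{k-1}$, positive margin is attainable, but by Theorem 4 no sign network attains it.

Now let $m\ge2^{k-1}$ and $p=b/(k+1)<1$. Merging parallel neurons cannot increase $\|c\|_p$. By Theorem 4, every sign network with positive margin therefore satisfies
$$\frac{\operatorname{mar}(g)}{\|c\|_p}\le\Gamma^*\,(2^{k-1})^{1-1/p}.$$
By Hölder's inequality, the network of Theorem 6 satisfies
$$\frac{\operatorname{mar}(g)}{\|c\|_p}\ge(1-e^{-k/200})\,\Gamma^*\,(1.93^k)^{1-1/p}.$$
By (1), its normalized margin exceeds that of every sign network by a factor of at least
$$(1-e^{-k/200})\Big(\frac{2^{k-1}}{1.93^k}\Big)^{1/p-1}.$$
Since $1/p-1\ge\delta/(k+1)$, this factor is at least $(1-o(1))(2/1.93)^\delta$, which exceeds $1$ for large $k$. For $b=2$ we have $1/p-1=(k-1)/2$, and the factor is $2^{\Omega(k^2)}$. ∎
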